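# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SLICED INVERSE REGRESSION UNDER DIMENSION-REDUCTION-BASED IMPUTATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yang and Wang (2019) adapted sliced inverse regression (SIR) to predictors missing at random by kernel imputation along estimated directions. Their main theorem states that the estimated candidate matrix is asymptotically normal and that the estimated central subspace is root-$n$ consistent. We derive both conclusions, for the same estimator, bandwidths, and moment conditions, from one lemma on weighted averages of a kernel smoother. This lemma replaces the seven expansions of the original argument. The published conditions cannot be used as they stand, so we also assume that the smoother has no boundary effect, that the estimated directions are asymptotically linear, and that the kernel is Lipschitz when directions are estimated. Examples show that the normality statement fails if any one of these three assumptions is omitted.

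*Key words and phrases:* Asymptotic linearity, generated covariates, kernel imputation, missing at random, sliced inverse regression.

## 1. Introduction

Let $Y$ be a real response and $X=(X_1,\ldots,X_p)^\top$ a vector of predictors. Sufficient dimension reduction looks for a $p\times d$ matrix $\beta$ such that $Y\perp\!\!\!\perp X\mid\beta^\top X$. The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|X}$ (Cook (1998)). SIR (Li (1991)) recovers it from the candidate matrix
$$\Theta=\Sigma^{-1}\Lambda,\qquad \Sigma=\operatorname{cov}(X),\qquad \Lambda=\operatorname{cov}\{E(X|Y)\}.$$
Zhu and Fang (1996) studied the kernel estimator of $\Lambda$ for complete data. For incomplete predictors, Li and Lu (2008) used augmented inverse probability weighting, and Zhu, Wang and Zhu (2012) used imputation. Yang and Wang (2019) dispensed with parametric working models by applying the kernel imputation of Cheng (1994) after a preliminary reduction of dimension.

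Suppose that only $X_{mis}=(X_1,\ldots,X_{p_1})^\top$ can be missing. Let $\delta_k$ indicate that $X_k$ is observed, and collect the remaining predictors and the response in $V=(X_{p_1+1},\ldots,X_p,Y)^\top\in R^q$. The missing at random assumption is
$$(\delta_1,\ldots,\delta_{p_1})\perp\!\!\!\perp X_{mis}\mid V.\tag{1.1}$$

Theorem 1 of Yang and Wang (2019) asserts the asymptotic normality of their estimator of $\Theta$. Its proof assembles, block by block, seven expansions that are stated in their Lemmas B.1–B.3 and established in a supplement. We know of no other proof, and our comparisons refer to the published article rather than the supplement. Any proof has to deal with two difficulties:

- the imputation smooths along directions estimated from the same sample; and
- the imputed values are smoothed a second time, and the results are multiplied together.

Our strategy is to analyze one smoother against a general weight, which may depend on $n$. Its error has empirical norm $o_p(n^{-1/4})$, so products of errors are negligible. The second smoother is a matrix, and transposing it merely changes the weight. Every entry of the estimator is then covered by the same lemma, and no expansion of a nested smoother is needed.

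The ingredients are known. Linearizing a kernel ratio and projecting a U-statistic follows Powell, Stock and Stoker (1989) and Newey and McFadden (1994). Moving the smoother onto the weight is a sample version of the adjustment of Newey (1994). The effect of an estimated index is described by Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016). In dimension reduction, it appears in Kim et al. (2020) and in Ghosh, Ma and de Luna (2018), whose imputation estimator of a mean is the closest to our lemma. For pointwise regression the effect vanishes (Forzani, Rodriguez and Sued (2023)). Our contribution is the reduction of the whole theorem to one lemma, with a direct proof.

We do not prove the theorem from the five published conditions alone. Depending on how they are read, they are either contradictory or insufficient. We add conditions on the boundary, the estimated directions, and the kernel, and show that none can be deleted.

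Section 2 describes the estimator and states the theorem. Section 3 gives the examples, and Section 4 closes with some remarks. All proofs are in the appendices.

## 2. Dimension-reduction-based Imputation for SIR

### 2.1. Review

Let $O_1,\ldots,O_n$ be independent copies of $O=(X,Y,\delta_1,\ldots,\delta_{p_1})$. We identify a random variable with the vector of its $n$ sample values, multiply such vectors entrywise, and write
$$\langle a,b\rangle=n^{-1}\sum_i a_ib_i,\qquad \|a\|_s=\Big(n^{-1}\sum_i|a_i|^s\Big)^{1/s}.$$

A *smoothing problem* consists of a variable $Z$, an indicator $D$, a covariate $V$, and an index $U=\Gamma^\top V\in R^r$, $r\ge1$, such that
$$E(Z|V,D)=M(U).\tag{2.1}$$
Given an estimator $\hat\Gamma$, the value $M(U_i)$ is estimated by
$$\hat M_i=\frac{\sum_jK_h(\hat\Gamma^\top V_j-\hat\Gamma^\top V_i)D_jZ_j}{\sum_jK_h(\hat\Gamma^\top V_j-\hat\Gamma^\top V_i)D_j}.$$
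Here $K_h(u)=h^{-r}K(u/h)$, and $K$ denotes both a univariate kernel and its $r$-fold product.

The *imputation problems* are $(Z,D)=(X_k,\delta_k)$ and $(Z,D)=(X_kX_l,\delta_k\delta_l)$, for $k,l\le p_1$, including $k=l$. In each, $\Gamma$ is a basis of the central mean subspace of $Z$ given $V$ (Cook and Li (2002)), and (2.1) follows from (1.1). Put
$$\hat Z=DZ+(1-D)\hat M,\qquad \tilde Z=DZ+(1-D)M(U),$$
and $\hat X_k=\tilde X_k=X_k$ for $k>p_1$.

Let $S$ be the matrix with entries $S_{ij}=K_h(Y_j-Y_i)/\sum_sK_h(Y_s-Y_i)$. The estimator of Yang and Wang (2019) is built from
$$\hat\mu_k=\langle1,\hat X_k\rangle,\qquad \hat T_k=S\hat X_k,\qquad(\hat\Phi_1)_{kl}=\langle\hat T_k,\hat T_l\rangle,$$
and a matrix $\hat\Phi_2$. The entry $(\hat\Phi_2)_{kl}$ is $\langle1,\hat Z\rangle$ with $Z=X_kX_l$ if $k,l\le p_1$, and is $\langle\hat X_k,\hat X_l\rangle$ otherwise. Then
$$\hat\Sigma=\hat\Phi_2-\hat\mu\hat\mu^\top,\qquad\hat\Lambda=\hat\Phi_1-\hat\mu\hat\mu^\top,\qquad\hat\Theta=\hat\Sigma^{-1}\hat\Lambda.$$

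By (2.1), $\tilde Z-Z$ has conditional mean zero given $V$. Hence $E(\tilde X_k|Y)=E(X_k|Y)=:T_k(Y)$. This gives $p$ further smoothing problems, the *inverse regression problems*, in which $Z=\tilde X_k$, $D=1$, the covariate is $Y$, $\hat\Gamma=\Gamma=1$, and $M=T_k$.

### 2.2. Asymptotic properties

A statistic $\hat\theta$ is *asymptotically linear at* $\theta$ if
$$\hat\theta=\theta+n^{-1}\sum_i\psi(O_i)+o_p(n^{-1/2}),\qquad E\psi=0,\quad E|\psi|^2<\infty.$$
For each of the problems above, let $f$ be the density of $U$ and $\mathcal U$ its support. Put $\pi(u)=P(D=1|U=u)$, $g=\pi f$, and
$$g_h(u)=E\{DK_h(U-u)\},\qquad b_h(u)=E[DK_h(U-u)\{M(U)-M(u)\}].$$
The following conditions apply to every problem. Each problem may have its own bandwidth.

*Condition 1.* $K$ is a continuous, even kernel of order $m$ that vanishes outside $[-1,1]$.

*Condition 2.* On $\mathcal U$, the functions $f$, $g$, and $Mg$ agree with functions on $R^r$ whose derivatives of order $m-1$ are locally Lipschitz.

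*Condition 3.* $nh^{2m}\to0$ and $nh^{2(r+1)}/(\log n)^2\to\infty$.

*Condition 4.* $\mathcal U$ is compact, and $\inf_{\mathcal U}g>0$.

*Condition 5.* $E|X|^8<\infty$.

*Condition 6.* As $h\to0$, $\liminf\,\inf_{\mathcal U}g_h>0$ and $\sup_{\mathcal U}|b_h|=O(h^m)$.

*Condition 7.* $\hat\Gamma$ is asymptotically linear at $\Gamma$.

*Condition 8.* $K$ is Lipschitz, or $\hat\Gamma=\Gamma$.

Conditions 1–5 are those of Yang and Wang (2019). The other three need comment.

Condition 6 concerns only the boundary. If $u+[-h,h]^r\subset\mathcal U$, Taylor's formula gives $g_h(u)=g(u)+O(h^m)$ and $b_h(u)=O(h^m)$ uniformly. The published Condition 2 does not say where smoothness holds. If it holds on the whole space, the same expansion yields Condition 6, but the hypotheses are contradictory: a continuous density cannot be bounded away from zero on a compact support. If it holds only on the support, the theorem is false (Proposition 1). Condition 6 retains what is needed from the first reading and can be satisfied.

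Condition 7 specifies the sense in which $\hat\Gamma$ is consistent. Yang and Wang (2019) use the iterative Hessian transformation of Cook and Li (2002) on the complete cases. Suppose that its population version returns $\Gamma$, with a nonsingular covariance matrix and simple leading eigenvalues. The estimator is then a smooth function of sample moments of degree at most four in $X$, so Condition 7 follows from Condition 5 and the delta method.

Condition 8 holds for every continuous piecewise polynomial kernel. It is also assumed by Ghosh, Ma and de Luna (2018).

**Theorem 1.** *Assume (1.1) and Conditions 1–8. Let $\Sigma$ be nonsingular and the dimensions $r$ be known.*

*(i) $\hat\Theta$ is asymptotically linear at $\Theta$. In particular, $\sqrt n\operatorname{vec}(\hat\Theta-\Theta)$ has a centered normal limit.*

*(ii) Assume also that $E(X|\beta^\top X)$ is linear in $\beta^\top X$ for a basis $\beta$ of $\mathcal S_{Y|X}$, that $\operatorname{Span}(\Theta)=\mathcal S_{Y|X}$, and that $d=\dim\mathcal S_{Y|X}$ is known. Let $\hat{\mathcal S}$ be spanned by the eigenvectors of the $d$ largest eigenvalues of $\hat\Theta$. Then the orthogonal projections onto $\hat{\mathcal S}$ and $\mathcal S_{Y|X}$ differ by $O_p(n^{-1/2})$.*

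Consistent estimators of the dimensions may be substituted, because they equal the true values with probability tending to one.

## 3. Examples

Let $p=2$, $p_1=1$, and
$$X_1=\tau(Y)+\xi,\qquad Y\sim U[0,1],\qquad\xi,X_2\sim N(0,1),\qquad P(\delta_1=1)=\pi>0,\tag{3.1}$$
where $Y,\xi,X_2,\delta_1$ are independent. The function $\tau$ is smooth, with $\tau(0)=0$ and $\tau(1)=1$. Both imputation problems have $\Gamma=(0,1)^\top$ and $U=Y$. With $\lambda=\operatorname{var}\tau(Y)$, we have $\Sigma=\operatorname{diag}(1+\lambda,1)$ and $\Lambda=\operatorname{diag}(\lambda,0)$.

Take $m=4$, $h=n^{-1/5}$, and the kernel
$$K_0(x)=\tfrac{15}{32}(1-x^2)(3-7x^2),\qquad|x|\le1.$$
Conditions 1–5 and 8 hold, as do the assumptions added in Theorem 1(ii). Since $\int_0^tK_0\ge0$ for $t\ge0$, we have $g_h\ge g/2$. If $\tau$ is constant near each endpoint, then $b_h$ vanishes there and Condition 6 holds. Thus the hypotheses of Theorem 1 can be met.

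**Proposition 1.** *For each of Conditions 6, 7, and 8, there is a choice of $\tau$, $\pi$, kernel, and root-$n$ consistent directions in (3.1) such that the other seven conditions hold, but $\sqrt n\operatorname{vec}(\hat\Theta-\Theta)$ has no centered normal limit.*

## 4. Concluding Remarks

The proof uses the structure of SIR only in its final paragraphs. It also shows that estimating $\Gamma$ contributes to the limiting variance, through the matrix $J$ in Lemma A.1. The expansions in Lemma B.1 of Yang and Wang (2019) have no such term. Appendix B shows that $J$ can be nonzero even when the data are missing completely at random.

Condition 6 is a real restriction, and removing it requires a change in the estimator or its centering. Our example for Condition 8 uses a specially constructed $\hat\Gamma$. We do not know whether mere continuity of $K$ suffices for the iterative Hessian transformation in particular.

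## Appendix A: Proof of Theorem 1

Throughout, $C$ is a generic constant. Besides Bernstein's inequality and basic real analysis, we use two standard facts.

**Fact 1** (Hoeffding (1948)). Let $H=H(O_1,O_2)$ be square integrable, with $H_1(O_1)=E(H|O_1)$ and $H_2(O_2)=E(H|O_2)$. Then
$$\frac1{n(n-1)}\sum_{i\ne j}H(O_i,O_j)=\langle1,H_1+H_2\rangle-EH+R_n,\qquad ER_n^2\le Cn^{-2}EH^2.$$
In particular, the left side has variance at most $Cn^{-1}EH^2$.

**Fact 2** (symmetrization and Dudley's bound; van der Vaart and Wellner (1996), Lemma 2.3.6 and Corollary 2.2.8). Let $\varepsilon_j$ be independent and centered, with variances at most $\sigma^2$. Let $w_j$ be a nonrandom $\ell_j$-Lipschitz function on a ball of radius $\rho$ in $R^s$, vanishing at the center. Then
$$E\sup_\gamma\Big|\sum_j\varepsilon_jw_j(\gamma)\Big|\le C_s\,\rho\,\sigma\Big(\sum_j\ell_j^2\Big)^{1/2}.$$

**Lemma A.1.** *Consider one smoothing problem under Conditions 1–5 and 8. Suppose that $\hat\Gamma-\Gamma=O_p(n^{-1/2})$, $\liminf\,\inf_{\mathcal U}g_h>0$, and $Eb_h(U)^2=o(n^{-1/2})$. Put $e=\hat M-M(U)$ and $\varepsilon=Z-M(U)$. Then:*

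*(i) $\|e\|_2=o_p(n^{-1/4})$.*

*(ii) If $A_n$ are functions of $(V,D)$ converging to $A$ in $L^4$, then*
$$\langle A_n,e\rangle=\Big\langle D\varepsilon,\frac{E(A|U)}{\pi(U)}\Big\rangle+\operatorname{tr}\{(\hat\Gamma-\Gamma)^\top J\}+E\Big\{\frac{A_nb_h(U)}{g_h(U)}\Big\}+o_p(n^{-1/2}),$$
*where $J=E[A\{V-E(V|U,D=1)\}\nabla M(U)^\top]$.*

Under Condition 6, the third term is $O(h^m)=o(n^{-1/2})$. Under Conditions 6 and 7, therefore, $\langle A_n,e\rangle$ is asymptotically linear at zero.

**Proof.** The conditions imply that $f$ is bounded, that $M$ extends to a compactly supported $C^1$ function, and that $Z$ and $V$ have fourth moments. Also, $\eta:=n^{-1/4}h^{-1}\to0$.

Let $\kappa$ be bounded and vanish outside $[-2,2]^r$, and put $\kappa_h=h^{-r}\kappa(\cdot/h)$. For $\kappa,\xi\ge0$, integrating out one observation gives
$$E[\kappa_h(U_2-U_1)\{\xi(O_1)+\xi(O_2)\}]\le C\,E\xi\int\kappa.\tag{A.1}$$
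For $\xi$ bounded uniformly in $n$, Bernstein's inequality given $O_i$ and a union bound over $i$ give
$$\max_i\Big|n^{-1}\sum_j\kappa_h(U_j-U_i)\xi_j-E\{\kappa_h(U-u)\xi\}\big|_{u=U_i}\Big|=O_p\Big(\sqrt{\tfrac{\log n}{nh^r}}\Big)=o_p(n^{-1/4}).\tag{A.2}$$

Let $Q_{ij}=(nh^r)^{-1}1(|U_j-U_i|_\infty\le2h)$. We work on the event that the row sums of $Q$ are at most $C$, $\max_i|V_i|\le n^{1/4}$, and $\max_iE(\varepsilon_i^2|V_i,D_i)\le n^{1/2}$. This event depends only on the $(V_i,D_i)$. Its probability tends to one, by (A.2) and the fourth moments. Since $Q$ is symmetric, Jensen's inequality gives
$$\|Q\xi\|_s\le C\|\xi\|_s,\qquad1\le s\le\infty.\tag{A.3}$$

*Step 1: Linearization.* It suffices to argue on $\{\hat\Gamma\in\mathcal G\}$, where $\mathcal G$ is the ball of radius $Rn^{-1/2}$ about $\Gamma$ and $R$ is fixed. If $\hat\Gamma=\Gamma$, take $R=0$. Write $M_i=M(U_i)$ and
$$W_{ij}(\gamma)=n^{-1}K_h(\gamma^\top V_j-\gamma^\top V_i)D_j,\quad\hat g_i(\gamma)=\sum_jW_{ij}(\gamma),\quad N_i(\gamma)=\sum_jW_{ij}(\gamma)(Z_j-M_i).$$
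Then $e=N(\hat\Gamma)/\hat g(\hat\Gamma)$.

Replacing $\Gamma$ by $\gamma\in\mathcal G$ moves each argument of $K$ by at most $2R\eta$, which is eventually below one. Hence, for $\gamma,\gamma'\in\mathcal G$,
$$|W_{ij}(\gamma)-W_{ij}(\gamma')|\le Ch^{-1}|\gamma-\gamma'|F_{ij},\qquad F_{ij}=(|V_i|+|V_j|)Q_{ij}.\tag{A.4}$$
Here $h^{-1}|\gamma-\gamma'|\le C\eta n^{-1/4}$. By (A.3) and Hölder's inequality,
$$\|F\xi\|_2=O_p(1)\|\xi\|_4,\qquad\|F1\|_4=O_p(1),\qquad\|F1\|_\infty\le Cn^{1/4}.$$
Combining these bounds with (A.2), we obtain, uniformly on $\mathcal G$,
$$\|\hat g(\gamma)-g_h(U)\|_\infty=o_p(1),\qquad\|\hat g(\gamma)-g_h(U)\|_4+\|N(\gamma)-N(\Gamma)\|_2=o_p(n^{-1/4}).$$

Given $O_i$, the terms $j\ne i$ of $nN_i(\Gamma)$ are independent with mean $b_h(U_i)$. Thus (A.1) gives
$$E\|N(\Gamma)\|_2^2\le C\{Eb_h(U)^2+(nh^r)^{-1}\}=o(n^{-1/2}).$$
The denominators are bounded away from zero with probability tending to one, so (i) follows.

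Put $B_n=A_n/g_h(U)$. Since $g_h=K_h*g\to g$ in $L^1(du)$, we have $B_n\to B=A/g(U)$ in $L^4$. Hölder's inequality now yields
$$\langle A_n,e\rangle-\langle B_n,N(\hat\Gamma)\rangle=\big\langle B_n\{g_h(U)-\hat g(\hat\Gamma)\},e\big\rangle=o_p(n^{-1/2}).\tag{A.5}$$

*Step 2: The true direction.* Write $\bar\xi(u)=f(u)E(\xi|U=u)$. Because $f$ is bounded, $\xi\mapsto\bar\xi$ is a bounded linear map from $L^s(P)$ to $L^s(du)$. Note that $\bar B=E(A|U=\cdot)/\pi$ on $\mathcal U$. We have
$$\langle B_n,N(\Gamma)\rangle=n^{-2}\sum_{i,j}H(O_i,O_j),\qquad H(O_1,O_2)=B_{n1}K_h(U_2-U_1)D_2(Z_2-M_1).$$
The diagonal contributes $O_p\{(nh^r)^{-1}\}=o_p(n^{-1/2})$, and $EH^2=O(h^{-r})$ by (A.1). Moreover,
$$H_1=B_nb_h(U),\qquad|H_2-D\varepsilon\,(K_h*\bar B_n)(U)|\le Ch\,(|K_h|*|\bar B_n|)(U).$$
Since $|b_h|\le Ch$ and $K_h*\bar B_n\to\bar B$ in $L^4(du)$, it follows that $H_1+H_2\to D\varepsilon\bar B(U)$ in $L^2$. By Fact 1 and Chebyshev's inequality,
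$$\langle B_n,N(\Gamma)\rangle=\langle D\varepsilon,\bar B(U)\rangle+E\{B_nb_h(U)\}+o_p(n^{-1/2}).\tag{A.6}$$

*Step 3: The estimated direction.* This step is void if $\hat\Gamma=\Gamma$. Splitting $Z_j-M_i=\varepsilon_j+(M_j-M_i)$ gives
$$\langle B_n,N(\gamma)-N(\Gamma)\rangle=n^{-1}\sum_j\varepsilon_jw_j(\gamma)+\Psi(\gamma),$$
where
$$w_j(\gamma)=\sum_iB_{ni}\{W_{ij}(\gamma)-W_{ij}(\Gamma)\},\qquad\Psi(\gamma)=n^{-1}\sum_{i,j}B_{ni}\{W_{ij}(\gamma)-W_{ij}(\Gamma)\}(M_j-M_i).$$
By (A.4), $w_j$ has Lipschitz constant $Ch^{-1}(F|B_n|)_j$. Apply Fact 2 given all the $(V_i,D_i)$, with $\sigma=n^{1/4}$. The supremum over $\mathcal G$ of the first term, in absolute value, has conditional expectation at most $C\eta n^{-1/2}\|F|B_n|\|_2=o_p(n^{-1/2})$.

For $\Psi$, recall that a Lipschitz function is differentiable almost everywhere, and set $\nabla K=0$ elsewhere. The function
$$\omega_n(x)=\sup_{0<|t|\le2R\eta}|K(x+t)-K(x)-t^\top\nabla K(x)|/|t|$$
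is bounded, vanishes outside $[-2,2]^r$, and tends to zero almost everywhere. Thus $\int\omega_n\to0$. Put $x_{ij}=(U_j-U_i)/h$ and
$$J_n=\frac1{n^2h^r}\sum_{i\ne j}B_{ni}D_j(V_j-V_i)\nabla K(x_{ij})^\top\frac{M_j-M_i}h.$$
Since $|M_j-M_i|\le Ch$ in every nonzero term, for all $\gamma\in\mathcal G$ we have
$$|\Psi(\gamma)-\operatorname{tr}\{(\gamma-\Gamma)^\top J_n\}|\le\frac C{\sqrt n}\cdot\frac1{n^2h^r}\sum_{i\ne j}|B_{ni}|\,|V_j-V_i|\,\omega_n(x_{ij}).$$
The right side is $o_p(n^{-1/2})$ by (A.1). By Fact 1 and (A.1), each entry of $J_n$ has variance $O\{(nh^r)^{-1}\}\to0$.

It remains to show that $EJ_n\to J$. If $\xi_n\to\xi$ in $L^2$ and $\zeta\in L^2$, then continuity of translation in $L^2$ and the identity $\int\nabla K(x)x^\top dx=-I_r$ give
$$\iint\bar\xi_n(u)\,\bar\zeta(u+hx)\,\nabla K(x)\,\frac{M(u+hx)-M(u)}h\,du\,dx\longrightarrow-\int\bar\xi\,\bar\zeta\,\nabla M\,du.$$
Apply this coordinatewise with $(\xi_n,\zeta)=(B_n,DV)$ and $(B_nV,D)$. Since $\bar D=g$,
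$$EJ_n\to\int\big(g\,\overline{BV}-\bar B\,\overline{DV}\big)\nabla M^\top du=J.$$
Together with (A.5) and (A.6), this proves (ii). $\square$

**Proof of Theorem 1.** Asymptotic linearity is preserved by stacking statistics and by differentiable maps. For (i), it therefore suffices to treat the entries of $\hat\mu$, $\hat\Phi_2$, and $\hat\Phi_1$ separately.

An entry of $\hat\mu$ or $\hat\Phi_2$ is either an ordinary sample moment or has the form
$$\langle\phi,\hat Z\rangle=\langle\phi,\tilde Z\rangle+\langle(1-D)\phi,e\rangle,$$
where $\phi$ is $1$ or a fully observed predictor. The first term is a sample mean with expectation $E(\phi Z)$. The second is asymptotically linear at zero by Lemma A.1(ii).

For $\hat\Phi_1$, let $\Delta_k=\hat X_k-\tilde X_k$. This is zero for $k>p_1$, and otherwise equals $(1-\delta_k)e_k$, where $e_k$ is the error in the imputation problem for $X_k$. Let $e_k'=S\tilde X_k-T_k$ be the error in the $k$th inverse regression problem. Then
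$$\hat T_k-T_k=e_k'+S\Delta_k.$$
From here on, $Q$ and $g_h$ refer to the index $Y$. With probability tending to one, $|S_{ij}|\le CQ_{ij}$. Thus (A.3) and Lemma A.1(i) give $\|\hat T_k-T_k\|_2=o_p(n^{-1/4})$, and so
$$\langle\hat T_k,\hat T_l\rangle=\langle T_k,T_l\rangle+\langle T_l,\hat T_k-T_k\rangle+\langle T_k,\hat T_l-T_l\rangle+o_p(n^{-1/2}).$$
The first term is a sample mean with the required expectation. By symmetry, we need only consider
$$\langle T_l,\hat T_k-T_k\rangle=\langle T_l,e_k'\rangle+\langle S^\top T_l,\Delta_k\rangle.$$

Lemma A.1(ii) covers $\langle T_l,e_k'\rangle$. For the other term, with $k\le p_1$, put
$$a_n(y)=E\{K_h(Y-y)T_l(Y)/g_h(Y)\}.$$
Apply (A.2) first with $\xi=1$, to replace the denominators of $S$ by $g_h$, and then with $\xi=T_l/g_h$. This gives $\|S^\top T_l-a_n(Y)\|_\infty=o_p(n^{-1/4})$. Hence
$$\langle S^\top T_l,\Delta_k\rangle=\langle(1-\delta_k)a_n(Y),e_k\rangle+o_p(n^{-1/2}).$$
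Since $a_n=K_h*(T_lf/g_h)$, we have $a_n(Y)\to T_l(Y)$ in $L^4$, and Lemma A.1(ii) applies once more. This proves (i).

For (ii), with probability tending to one, $\hat\Sigma$ is positive definite and $\hat\Theta$ is self-adjoint for the inner product that $\hat\Sigma$ defines. The eigenvalues of $\hat\Theta$ converge to those of $\Theta$, of which $d$ are positive and the rest are zero. Every unit vector $v\in\hat{\mathcal S}$ therefore equals $\hat\Theta w$ for some $w$ with $|w|\le C$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S_{Y|X}^\perp$. Since $\Pi\Theta=0$,
$$|\Pi v|=|\Pi(\hat\Theta-\Theta)w|=O_p(n^{-1/2})$$
uniformly in $v$. For subspaces of equal dimension, $\sup_v|\Pi v|$ is the operator norm of the difference of their projections. $\square$

## Appendix B: Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

*(a) Condition 6.* Take $\pi=1$, $\tau(y)=y$, $K=K_0$, and the true directions. Put $G_j(t)=\int_{-t}^1x^jK_0(x)\,dx$ and $\rho=G_1/G_0$. For $M=T_1$, the ratio $b_h/g_h$ equals $h\rho(y/h)$ on $[0,h]$, equals $-h\rho\{(1-y)/h\}$ on $[1-h,1]$, and vanishes in between. Thus $Eb_h^2=O(h^3)=o(n^{-1/2})$, and Lemma A.1 gives
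$$\hat\Theta_{11}-\Theta_{11}=-\frac{2h^2}{1+\lambda}\int_0^1\rho+O_p(n^{-1/2}).$$

The function $G_1(t)=\frac5{64}(1-t^2)^2(1-7t^2)$ has integral zero on $[0,1]$ and changes sign only at $t_0=7^{-1/2}$. The function $G_0$ increases on $[0,\sqrt{3/7}]$ and then decreases to $1$, while $G_0(t_0)<0.96$. Hence
$$\int_0^1\rho=\int_0^1G_1\{1/G_0-1/G_0(t_0)\}>0.$$
Since $\sqrt nh^2\to\infty$, the scaled error diverges.

*(b) Condition 7.* Take $\pi=1/2$, $K=K_0$, and $\tau$ constant near each endpoint. Use $\hat\Gamma=(n^{-1/2},1)^\top$ for $Z=X_1$, and the true direction for $Z=X_1^2$. The first coordinate of $J$ is $E\{AX_2\tau'(Y)\}$. It equals $1/2$ for $A=(1-\delta_1)X_2$, and zero for the other weights in the proof of Theorem 1.

Relative to the true directions, the only first-order change is therefore that $\hat\Sigma_{12}=\hat\Sigma_{21}$ increases by $n^{-1/2}/2$. The normal limit of $\sqrt n(\hat\Theta-\Theta)_{21}$ has mean $-\lambda/\{2(1+\lambda)\}\ne0$.

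*(c) Condition 8.* Take $\pi$ and $\tau$ as in (b). Fix an even Lipschitz function $\chi$, supported in $[-1/4,1/4]$, with $\chi(0)=1$ and $\int\chi=\int x^2\chi=0$. Fix $\zeta\in(0,1/8)$ such that $\chi\ge1/2$ on $[-2\zeta,2\zeta]$. Put
$$K=K_0+\sum_{\nu\ge1}\alpha^\nu\phi_\nu,\qquad\phi_\nu(x)=\sum_{|k|<s_\nu}\chi(s_\nu x-k).$$
The $\phi_\nu$ are uniformly bounded, and their moments up to order three vanish. For small $\alpha>0$, Conditions 1 and 6 thus hold for any integers $s_\nu\ge4$.

Use the true direction for $Z=X_1$. For $Z=X_1^2$, use $\hat\Gamma=(t,1)^\top$ with a data-dependent $|t|\le1/n$, so that Condition 7 holds. Only $\hat\Sigma_{11}$ depends on $t$, and the other entries of $\hat\Sigma$ and $\hat\Lambda$ are root-$n$ consistent by Lemma A.1.

Suppose that $s_1,\ldots,s_{\nu-1}$ have been chosen. Let $N^-$ be the numerator in Step 1 computed with the corresponding partial sum of $K$. That kernel is Lipschitz, so $\|N^-\|_2=o_p(1)$ uniformly in $t$.

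For fixed $n$, the values $X_{2j}$ are almost surely linearly independent over the rationals. By Kronecker's theorem, if $s_\nu$ is large enough, then with probability at least $1-1/n$ we can choose $t$ so that $s_\nu(Y_j+tX_{2j})/h$ is

- within $\zeta$ of an integer whenever $\delta_{1j}=0$ or $\varepsilon_j>0$; and
- within $\zeta$ of a half-integer for every other $j$.

Let $i$ be an incomplete case and $j$ a complete one. The value of $\phi_\nu$ for this pair is zero if $\varepsilon_j\le0$. Otherwise it is nonnegative, and is at least $1/2$ when $|Y_j-Y_i|\le h/2$. Therefore
$$N_i\ge N_i^-+\frac{\alpha^\nu}{2nh}\sum_{j:\,|Y_j-Y_i|\le h/2}\delta_{1j}\varepsilon_j^+-C\alpha^\nu h-C\alpha^{\nu+1}\{Q(|Z|+1)\}_i.$$
For small $\alpha$, the denominators lie between two fixed positive constants with probability tending to one. Averaging over the incomplete cases, and using Fact 1 and (A.3), we get
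$$\langle1-\delta_1,e\rangle\ge c\alpha^\nu-C\alpha^{\nu+1}-o_p(1),$$
where $c>0$ and $C$ do not depend on $\alpha$, $\nu$, or the integers $s_1,s_2,\ldots$.

Fix $\alpha<c/(2C)$ at the outset. At stage $\nu$, choose $n_\nu\ge\max(\alpha^{-4\nu},n_{\nu-1}+1)$ so large that the average exceeds $c\alpha^\nu/3$ with probability at least $1-1/\nu$, and choose $s_\nu$ for this sample size. Along $n_\nu$, we then have $\hat\Sigma_{11}-\Sigma_{11}\ge cn^{-1/4}/4$ with probability tending to one. Since $\hat\Theta_{11}=\lambda/\hat\Sigma_{11}+O_p(n^{-1/2})$, this entry is not root-$n$ consistent. $\square$
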